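# SIMPLER PROOFS OF PAC-BAYES-KL AND META-LEARNING RISK BOUNDS WITH MIXTURE ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PAC-Bayes meta-learning theory bounds the risk that a learned distribution over priors incurs on a new task. A recent paper derives three such bounds from a PAC-Bayes-kl inequality for independent, non-identically distributed data. Its proof rests on two convex comparison theorems and on Maurer's estimate of a binomial sum. We give short, self-contained proofs of the kl inequality and of the three bounds that use none of these results. The kl inequality follows from an elementary fact: under the arcsine law, the distribution of the binary chi-square statistic does not depend on the observed mean. The meta-learning bounds follow directly from a Gaussian tail estimate. Both proofs cover every sample size and give the stated constants or better ones.

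## 1 Introduction

A meta-learner observes $n$ tasks, with $m$ examples each, and uses them to choose a prior for future tasks (Baxter, 2000; Pentina & Lampert, 2014). Given the tasks, the $nm$ examples are independent, but their distributions differ. A bound that uses them all at once therefore needs a PAC-Bayes inequality for non-identically distributed data.

Anonymous (n.d.), hereafter *the source paper*, supplies such an inequality in its Theorem 1. From it follows that paper's main result, Theorem 2, which consists of a classic, a quadratic and a $\lambda$ bound on the transfer risk. Most of the work lies in three imported results:

- Bounded variables are compared with Bernoulli variables.
- Bernoulli variables with unequal means are compared with a binomial variable (Hoeffding, 1956).
- The resulting sum over $K$ trials is bounded by $2\sqrt K$. This takes two-sided Stirling estimates and a Riemann sum for $K\ge8$ (Maurer, 2004), and a computation for smaller $K$ (Germain et al., 2015).

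The constants in Theorem 2 need one more step, a one-sided bound with $\sqrt K$ in place of $2\sqrt K$. The source paper asserts this without argument in the proof of its Corollary 3(i).

We avoid the binomial distribution altogether. The exponential of a *linear* function of the sample mean is easy to control, whether or not the means are equal. It is therefore enough to dominate the function of interest by a mixture of such exponentials, and this is a deterministic problem.

Our contributions are two-fold: **(1)** We prove Theorem 1 from Jensen's inequality, the roots of a quadratic and the integral of $\cos^{2K}$. **(2)** We prove Theorem 2 directly, including the one-sided step, without Theorem 1 or Pinsker's inequalities. The source paper's separate result on localized priors is not treated here.

## 2 Related Work

**PAC-Bayes Theory.** The kl bound for i.i.d. data with the constant $2\sqrt K$ is due to Maurer (2004). Agrawal (2020) handles the binomial moment through a polynomial identity, but applying that here would still require both comparison theorems. Our starting point, Lemma 1, is standard and is reproved for completeness. Its first part is the moment bound of Hoeffding (1963), in the form used by Catoni (2007). Its second part is the change of measure of Germain et al. (2009).

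**Method of Mixtures.** Averaging exponential moments is a classical method (Robbins, 1970). The closest work to ours is Jang et al. (2023), who obtain the i.i.d. kl bound from a regret bound for betting. Their constant, $\sqrt\pi\,\Gamma(K+1)/\Gamma(K+\frac12)\le2\sqrt K$, is that of the arcsine mixture in universal coding and portfolio selection (Krichevsky & Trofimov, 1981; Willems et al., 1995; Cover & Ordentlich, 1996). Thus neither this mixture nor the inequality in our Lemma 2 is new. What we add is a proof of that inequality with no reduction to binary outcomes and no estimates of Gamma functions. It uses a special case of an invariance of the Cauchy law (Pitman & Williams, 1967), which we verify directly. We are not aware of an earlier use of that invariance for this purpose.

**PAC-Bayes Meta-Learning Theory.** The split into environment and task levels, and the joint prior over a prior and $n$ hypotheses, come from Pentina & Lampert (2014). The quadratic and $\lambda$ relaxations are those of Pérez-Ortiz et al. (2021) and Thiemann et al. (2017). We use these steps as the source paper does. Fast-rate kl bounds also appear in Guan & Lu (2022) and Zakerinia & Lampert (2025). The latter describe Bernoulli comparison followed by Maurer's estimate as the established proof for equal sample sizes. Table 1 compares the arguments.

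Table 1: What each proof needs beyond change of measure and Markov's inequality.

| Proof | Result | Ingredients |
|---|---|---|
| Source paper | kl bound, independent data | Two comparison theorems, Stirling estimates, Riemann sum, check of $K\le7$ |
| Jang et al. (2023) | kl bound, i.i.d. data | Regret theorem for betting, comparison of optimal wealth with kl |
| **Ours** | kl bound, independent data | Jensen, AM–GM, one quadratic equation, Wallis' integral |
| Source paper | Meta-learning bounds | Everything in the first row, two Pinsker inequalities, an asserted one-sided bound |
| **Ours** | Meta-learning bounds | AM–GM, one second derivative, a Gaussian tail (one tangent line if $K\le3$) |

## 3 Preliminary

### 3.1 Notations for Independent Data

As in the source paper, we take measurability for granted. Let $\mathcal S=(\xi_1,\dots,\xi_K)$ have independent components, with $K\ge1$. For $f\in\mathcal F$ and functions $g_k(f,\xi_k)\in[0,1]$, put

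$$r(f)=\frac1K\sum_{k=1}^K g_k(f,\xi_k),\qquad R(f)=\mathbf E_{\mathcal S}\,r(f).$$

Fix a probability measure $\pi$ on $\mathcal F$ that does not depend on $\mathcal S$. For a probability measure $\rho$ on $\mathcal F$, write $r_\rho=\mathbf E_{f\sim\rho}r(f)$ and $R_\rho=\mathbf E_{f\sim\rho}R(f)$. Relative entropy is denoted by $\mathrm{KL}$. For $x,y\in[0,1]$ and $t\in\mathbb R$, define

$$\mathrm{kl}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad \varphi_t(x,y)=-tx-\ln(1-y+ye^{-t}).$$

Both functions are convex in $(x,y)$. With the usual boundary conventions, $\mathrm{kl}$ is lower semicontinuous. Finally, let $v(y)=\min\{y,\frac14\}$.

### 3.2 Notations for Meta-Learning

Tasks $D_1,\dots,D_n$ are drawn i.i.d. from an environment $\tau$. Given the tasks, the samples $S_i=(z_{ij})_{j=1}^m\sim D_i^m$ are independent. A fixed base learner maps a sample $S$ and a prior $P$ over hypotheses to a posterior $Q(S,P)$. We write $Q_i=Q(S_i,P)$.

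For a loss $l\in[0,1]$, let $er(Q,D)=\mathbf E_{h\sim Q}\mathbf E_{z\sim D}\,l(h,z)$, and let $\widehat{er}(Q,S)$ be its empirical version. The hyperprior $\mathcal P$ and the hyperposterior $\mathcal Q$ are distributions over priors. The transfer risk and the two multi-task risks are

$$er(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\mathbf E_{D\sim\tau}\mathbf E_{S\sim D^m}\,er(Q(S,P),D),$$

$$\widetilde{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_{i=1}^n er(Q_i,D_i),\qquad \widehat{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_{i=1}^n\widehat{er}(Q_i,S_i).$$

## 4 Theoretical Results

Section 4.1 treats the kl bound, and Section 4.2 treats the meta-learning bounds. They share only Lemma 1. The Appendix contains the complete proofs.

### 4.1 PAC-Bayes-kl Bound for Independent Data from the Arcsine Mixture

**Lemma 1** *(a) For every $f$ and every $t\in\mathbb R$, we have $\mathbf E_{\mathcal S}\,e^{K\varphi_t(r(f),R(f))}\le1$.*

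*(b) Let $\Phi:[0,1]^2\to(-\infty,\infty]$ be convex and lower semicontinuous, with $\mathbf E_{\mathcal S}\,e^{\Phi(r(f),R(f))}\le C$ for every $f$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\rho$ satisfies*

$$\Phi(r_\rho,R_\rho)\le \mathrm{KL}(\rho\|\pi)+\ln(C/\delta).$$

The next lemma holds for every real $x\in[0,1]$, not only for multiples of $1/K$. This is why no comparison with Bernoulli variables is needed.

**Lemma 2** *Let $\theta$ be uniform on $(0,\pi/2)$. For every $x\in[0,1]$,*

$$\mathbf E_\theta\, e^{-K\,\mathrm{kl}(x\|\sin^2\theta)}\ \ge\ \mathbf E_\theta\cos^{2K}\theta\ \ge\ \frac1{2\sqrt K}.$$

Together, the two lemmas give Theorem 1 of the source paper.

**Theorem 1** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\rho$ satisfies*

$$\mathrm{kl}(r_\rho\|R_\rho)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt K/\delta)}{K}.$$

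### 4.2 Three PAC-Bayes Bounds for Meta-Learning from a One-Sided Mixture

Each of the two levels of meta-learning is allowed a failure probability of $\delta/2$. To keep the term $\ln(2\sqrt K/\delta)$, we therefore need a mixture of mass $\sqrt K$. It only has to cover deviations large enough to violate the bound.

**Lemma 3** *For each $K\ge1$, there is a nonzero measure $\nu$ on $[0,4]$, of mass at most $\sqrt K$, such that for all $0\le x<y\le1$,*

$$A:=\frac{K(y-x)^2}{2v(y)}\ge\ln(2\sqrt K)\quad\Longrightarrow\quad\int e^{K\varphi_t(x,y)}\,\nu(\mathrm dt)\ge e^A.$$

**Proposition 1** *For any $\delta\in(0,1)$, with probability at least $1-\delta/2$, every $\rho$ satisfies*

$$R_\rho-r_\rho\le\sqrt{2v(R_\rho)\,\frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt K/\delta)}{K}}.$$

Applying Proposition 1 once at each level gives the main theorem.

**Theorem 2** *Let $n,m\ge1$, fix a hyperprior $\mathcal P$, and let $\delta\in(0,1)$. Write*

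$$B=\sqrt{\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac{2\sqrt n}{\delta}}{2n}},\qquad \varepsilon=\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\mathbf E_{P\sim\mathcal Q}\sum_{i=1}^n\mathrm{KL}(Q_i\|P)+\ln\frac{2\sqrt{nm}}{\delta}}{nm}.$$

*With probability at least $1-\delta$ over the tasks and their samples, the following hold simultaneously for all $\mathcal Q$ and all $\lambda\in(0,2)$.*

*(i) Classic bound:*
$$er(\mathcal Q)\le B+\widehat{er}(\mathcal Q)+\sqrt{\varepsilon/2}.$$

*(ii) Quadratic bound:*
$$er(\mathcal Q)\le B+\Big(\sqrt{\widehat{er}(\mathcal Q)+\varepsilon/2}+\sqrt{\varepsilon/2}\Big)^2.$$

*(iii) $\lambda$ bound:*
$$er(\mathcal Q)\le B+\frac{\widehat{er}(\mathcal Q)}{1-\lambda/2}+\frac{\varepsilon}{\lambda(1-\lambda/2)}.$$

We make two comparisons with the source paper. **(1)** Part (i) is exactly its classic bound. Its parts (ii) and (iii) have $\ln(4\sqrt{nm}/\delta)$ in $\varepsilon$, so they follow from those above. **(2)** Theorem 1, Pinsker's inequalities and a union bound give Theorem 2 only with $4\sqrt n$ and $4\sqrt{nm}$ inside the logarithms. The factor 2 cannot always be recovered by halving the moment bound: for $K=1$ and any nonconstant loss, $\mathbf E\,e^{2(R-r)_+^2}>1=\sqrt K$. Lemma 3 both replaces the kl analysis and supplies this factor.

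## 5 Conclusion

The PAC-Bayes-kl bound for independent data and the three meta-learning bounds reduce to one linear moment inequality and two explicit mixtures. The differences between the data distributions are absorbed by a single use of the AM–GM inequality. The resulting proofs need no comparison theorem, factorial estimate or regret theorem.

## REFERENCES

Rohit Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.

Anonymous. Improved generalization risk bounds for meta-learning with PAC-Bayes-kl analysis. Manuscript under double-blind review, n.d.

Jonathan Baxter. A model of inductive bias learning. *JAIR*, 12:149–198, 2000.

Olivier Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

Thomas M. Cover and Erik Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.

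Pascal Germain, Alexandre Lacasse, François Laviolette, and Mario Marchand. PAC-Bayesian learning of linear classifiers. In *ICML*, 2009.

Pascal Germain, Alexandre Lacasse, François Laviolette, Mario Marchand, and Jean-Francis Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 2015.

Jiechao Guan and Zhiwu Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. In *ICML*, pp. 7930–7948, 2022.

Wassily Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27:713–721, 1956.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

Kyoungseok Jang, Kwang-Sung Jun, Ilja Kuzborskij, and Francesco Orabona. Tighter PAC-Bayes bounds through coin-betting. In *COLT*, 2023. arXiv:2302.05829.

Raphail Krichevsky and Victor Trofimov. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 1981.

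Andreas Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

Anastasia Pentina and Christoph H. Lampert. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

María Pérez-Ortiz, Omar Rivasplata, John Shawe-Taylor, and Csaba Szepesvári. Tighter risk certificates for neural networks. *JMLR*, 2021.

E. J. G. Pitman and E. J. Williams. Cauchy-distributed functions of Cauchy variates. *Ann. Math. Statist.*, 1967.

Herbert Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.

Niklas Thiemann, Christian Igel, Olivier Wintenberger, and Yevgeny Seldin. A strongly quasiconvex PAC-Bayesian bound. In *ALT*, 2017.

Frans Willems, Yuri Shtarkov, and Tjalling Tjalkens. The context-tree weighting method: Basic properties. *IEEE Trans. Inf. Theory*, 1995.

Hossein Zakerinia and Christoph H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. In *NeurIPS*, 2025. arXiv:2505.15496.

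## APPENDIX

## Appendix A Proof of the Theoretical Results

### A.1 Proof of the PAC-Bayes-kl Bound for Independent Data

**Proof of Lemma 1.** (a) Put $X_k=g_k(f,\xi_k)$ and $\mu_k=\mathbf EX_k$. Convexity gives $e^{-tX_k}\le1-X_k+X_ke^{-t}$. By independence and AM–GM,

$$\mathbf E\,e^{-tKr(f)}\le\prod_{k=1}^K(1-\mu_k+\mu_ke^{-t})\le\big(1-R(f)+R(f)e^{-t}\big)^K.$$

(b) Let $Z=\mathbf E_{f\sim\pi}e^{\Phi(r(f),R(f))}$. By Tonelli's theorem and Markov's inequality, $Z\le C/\delta$ with probability at least $1-\delta$. We may assume $\mathrm{KL}(\rho\|\pi)<\infty$. With $w=\mathrm d\rho/\mathrm d\pi$, two uses of Jensen's inequality give

$$\Phi(r_\rho,R_\rho)-\mathrm{KL}(\rho\|\pi)\le\mathbf E_{f\sim\rho}\ln\frac{e^{\Phi(r(f),R(f))}}{w(f)}\le\ln Z.\qquad\blacksquare$$

**Proof of Lemma 2.** For $x\in\{0,1\}$ the first inequality is an equality, so let $0<x<1$. By concavity of the logarithm,

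$$e^{\mathrm{kl}(x\|\sin^2\theta)}\le\frac{x^2}{\sin^2\theta}+\frac{(1-x)^2}{\cos^2\theta}=1+W^2,\qquad W:=(1-x)\tan\theta-x\cot\theta.$$

We claim that $|W|$ has the same law as $\tan\theta$. The function $W$ increases from $-\infty$ to $\infty$ on $(0,\pi/2)$. Hence, for $w>0$, the set $\{|W|\le w\}$ is an interval $[\alpha,\beta]$. The equations $W(\beta)=w$ and $W(\alpha)=-w$ say that $\tan\beta$ and $-\tan\alpha$ are the two roots of

$$(1-x)s^2-ws-x=0.$$

The sum and product of these roots give

$$\tan(\beta-\alpha)=\frac{\tan\beta-\tan\alpha}{1+\tan\alpha\tan\beta}=\frac{w/(1-x)}{1+x/(1-x)}=w.$$

So $\{|W|\le w\}$ has length $\arctan w$, as does $\{\tan\theta\le w\}$. This proves the claim, and therefore

$$\mathbf E_\theta\,e^{-K\,\mathrm{kl}(x\|\sin^2\theta)}\ge\mathbf E_\theta(1+W^2)^{-K}=\mathbf E_\theta\cos^{2K}\theta.$$

Finally, integration by parts (Wallis' integral) and $(2k-1)^2\ge4k(k-1)$ give

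$$\mathbf E_\theta\cos^{2K}\theta=\prod_{k=1}^K\frac{2k-1}{2k}\ge\frac12\prod_{k=2}^K\sqrt{\frac{k-1}{k}}=\frac1{2\sqrt K}.\qquad\blacksquare$$

**Proof of Theorem 1.** By Lemma 1(b) with $\Phi=K\,\mathrm{kl}$, it suffices to show that $\mathbf E_{\mathcal S}\,e^{K\,\mathrm{kl}(r\|R)}\le2\sqrt K$ for each $f$, where $r=r(f)$ and $R=R(f)$. If $R\in\{0,1\}$, then $r=R$ almost surely and the expectation is 1.

Otherwise, for $p\in(0,1)$, define $t(p)$ by $e^{-t(p)}=\frac{p(1-R)}{(1-p)R}$. This number does not depend on $\mathcal S$, and

$$\varphi_{t(p)}(r,R)=r\ln\frac pR+(1-r)\ln\frac{1-p}{1-R}=\mathrm{kl}(r\|R)-\mathrm{kl}(r\|p).$$

Lemma 2 with $x=r$ thus gives

$$e^{K\,\mathrm{kl}(r\|R)}\le2\sqrt K\;\mathbf E_\theta\,e^{K\varphi_{t(\sin^2\theta)}(r,R)}.$$

Take the expectation over $\mathcal S$ and apply Lemma 1(a). $\blacksquare$

### A.2 Proof of the Three PAC-Bayes Bounds for Meta-Learning

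**Proof of Lemma 3.** Put $g=y-x$, $v=v(y)$ and $t_*=g/v$. If $v=y$, then $t_*\le1$. Otherwise $t_*=4g\le4$. Write

$$\varphi_t(x,y)=tg-\psi(t),\qquad \psi(t)=ty+\ln(1-y+ye^{-t}).$$

We have $\psi(0)=\psi'(0)=0$ and $\psi''(t)=q(1-q)$, where $q=ye^{-t}/(1-y+ye^{-t})$. For $t\ge0$ we have $q\le y$, so $\psi''(t)\le v$ and $\psi(t)\le vt^2/2$. Now $A=Kvt_*^2/2$ and $v\le\frac14$. Completing the square, and using the hypothesis on $A$, we get

$$K\varphi_t(x,y)\ge A-\frac K8(t-t_*)^2\quad(t\ge0),\qquad\qquad t_*^2\ge\frac{8\ln(2\sqrt K)}{K}.\tag{1}$$

*Case $K\ge4$.* Let $a=3/\sqrt K$. Since $8\ln4>9$, (1) gives $t_*\in[a,4]$. Let $\nu$ have constant density $\sqrt{K/(8\pi)}$ on $[a,4]$, together with an atom of mass $\frac12$ at each endpoint. Since $8\pi>25$, its mass is at most

$$1+\frac{\sqrt K}{5}(4-a)=\frac{4\sqrt K+2}{5}\le\sqrt K.$$

Let $N$ be Gaussian with mean $t_*$ and variance $4/K$. Each of its tails at distance $s\ge0$ from the mean has probability at most $\frac12e^{-Ks^2/8}$, as follows by using $(s+u)^2\ge s^2+u^2$ for $u\ge0$ in the tail integral. The two atoms therefore dominate the two tails:

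$$\int e^{-K(t-t_*)^2/8}\,\nu(\mathrm dt)\ge\Pr(N<a)+\Pr(a\le N\le4)+\Pr(N>4)=1.$$

With (1), this proves the claim.

*Case $K\le3$.* Let $\nu$ be a single atom of mass $\sqrt K$ at $t=3.1$. By (1), $t_*>1.8$, and $t_*>2.2$ if $K=1$. Hence $v=\frac14$, $A=2Kg^2$ and $g>0.45$, with $g>0.55$ if $K=1$.

Set $u=3.1/0.95$. From $e^{-3.1}<0.05$ and $\ln z\le uz-1-\ln u$, we get

$$\psi(3.1)\le3.1y+\ln(1-0.95y)\le u-1-\ln u<1.1.$$

Therefore

$$K\varphi_{3.1}(x,y)-A\ge K(3.1g-1.1-2g^2)=K(1-g)(2g-1.1).$$

For $K=1$, the right side is nonnegative. For $K=2,3$, it is at least $-3(0.55)(0.2)=-0.33>-\ln\sqrt2$. In each case it is at least $-\ln\sqrt K$, as required. $\blacksquare$

**Proof of Proposition 1.** Take $\nu$ from Lemma 3 and let $\Phi(x,y)=\ln\int e^{K\varphi_t(x,y)}\nu(\mathrm dt)$. This function is continuous. It is convex by Hölder's inequality, because each $\varphi_t$ is convex. By Lemma 1(a), it satisfies the hypothesis of Lemma 1(b) with $C=\sqrt K$. Thus, with probability at least $1-\delta/2$, every $\rho$ satisfies

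$$\Phi(r_\rho,R_\rho)\le\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt K/\delta).\tag{2}$$

Suppose that some $\rho$ violates the proposition on this event, and take $(x,y)=(r_\rho,R_\rho)$. Then $x<y$, and $A$ exceeds the right side of (2), which is at least $\ln(2\sqrt K)$. Lemma 3 gives $\Phi(x,y)\ge A$, contradicting (2). $\blacksquare$

**Proof of Theorem 2.** *Environment level.* Apply Proposition 1 with $K=n$, $\xi_i=(D_i,S_i)$, $f=P$, $\pi=\mathcal P$ and $g_i(P,\xi_i)=er(Q(S_i,P),D_i)$. For $\rho=\mathcal Q$, we have $R_\rho=er(\mathcal Q)$ and $r_\rho=\widetilde{er}(\mathcal Q)$. Since $v\le\frac14$, with probability at least $1-\delta/2$,

$$er(\mathcal Q)\le\widetilde{er}(\mathcal Q)+B\quad\text{for all }\mathcal Q.\tag{3}$$

*Task level.* Condition on $D_1,\dots,D_n$, so that the $K=nm$ examples $z_{ij}$ are independent. Take $f=(P,h_1,\dots,h_n)$, the losses $l(h_i,z_{ij})$, and

$$\pi(\mathrm df)=\mathcal P(\mathrm dP)\prod_{i=1}^nP(\mathrm dh_i),\qquad\rho(\mathrm df)=\mathcal Q(\mathrm dP)\prod_{i=1}^nQ_i(\mathrm dh_i).$$

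The chain rule gives $\mathrm{KL}(\rho\|\pi)=\mathrm{KL}(\mathcal Q\|\mathcal P)+\mathbf E_{P\sim\mathcal Q}\sum_i\mathrm{KL}(Q_i\|P)$. Also $x:=r_\rho=\widehat{er}(\mathcal Q)$ and $y:=R_\rho=\widetilde{er}(\mathcal Q)$. Proposition 1 is uniform in $\rho$, so it covers this data-dependent choice. With probability at least $1-\delta/2$, conditionally and hence unconditionally,

$$y-x\le\sqrt{2\varepsilon\min\{y,\tfrac14\}}\quad\text{for all }\mathcal Q.\tag{4}$$

*Combining the levels.* With probability at least $1-\delta$, both (3) and (4) hold. The theorem is trivial when $\varepsilon=\infty$. Otherwise, (4) has three consequences:

(i) $y\le x+\sqrt{\varepsilon/2}$.

(ii) The inequality $y-x\le\sqrt{2\varepsilon y}$ is equivalent to $(\sqrt y-\sqrt{\varepsilon/2})^2\le x+\varepsilon/2$. Hence $y\le\big(\sqrt{x+\varepsilon/2}+\sqrt{\varepsilon/2}\big)^2$.

(iii) For every $\lambda\in(0,2)$, we have $y-x\le\sqrt{2\varepsilon y}\le\lambda y/2+\varepsilon/\lambda$. Hence $y\le(x+\varepsilon/\lambda)/(1-\lambda/2)$.

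Substituting each of these into (3) gives the three bounds. $\blacksquare$
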